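# Size limits for formulations of trained GNNs under symmetry breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing over a trained graph neural network (GNN) requires a mixed-integer formulation of message passing on a variable graph. For $N$ nodes and $d$ channels, the big-M formulation of Zhang et al. uses $\Theta(dN^2)$ inequalities per layer. We determine how far this can be reduced for one sum-aggregation layer whose features range over the unit box. Consider linear formulations whose continuous relaxation stays within a fixed error $\varepsilon<1$ of the big-M relaxation. Up to polylogarithmic factors, big-M has optimal size among them. For molecular graphs, meaning connected graphs of maximum degree four, it remains optimal under the lexicographic symmetry-breaking constraints of Zhang et al. and under every valid strengthening of them. A different indexing lowers the size to $dN^{3/2}$, and no symmetry breaking does better, again up to polylogarithmic factors. Without the requirement on the relaxation, $O(dN\log N)$ inequalities suffice for molecular graphs. The lower bounds are unconditional and allow arbitrary auxiliary variables and real coefficients.

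## 1 Introduction

Mixed-integer programming (MIP) can find the input that optimizes the prediction of a trained model. Its performance depends on the size of the formulation and on the strength of its continuous relaxation. This trade-off has been studied closely for dense ReLU networks [1, 2].

A GNN on a variable graph also multiplies edge variables by feature variables. Building on Mc Donald [3], Zhang et al. [4] linearize these products with one auxiliary variable for each ordered pair of nodes and each channel. Later work uses this big-M formulation for molecular design [5] and verification [6]. Zhang et al. also give constraints that discard many indexings of a graph while keeping at least one.

Their work raises two questions. First, a layer has only $O(N^2+dN)$ inputs and outputs, so are $\Theta(dN^2)$ inequalities needed? Second, symmetry breaking leaves fewer graphs to represent, so can it make the formulation smaller?

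This paper answers both questions for a sum-aggregation layer with features in $[0,1]$. We call a formulation $\varepsilon$-tight if its relaxation is within $\varepsilon$ of the big-M relaxation. Our lower bounds hold for every fixed $\varepsilon<1$, so each output may be off by almost one whole message. Table 1 summarizes the results.

| Feasible graphs | $\varepsilon$-tight formulations | All formulations |
|---|---|---|
| All graphs | $dN^2$ | $N^{2+o(1)}$ if $d\le N^{0.32}$ |
| Molecular graphs, constraints of [4] or any valid strengthening | $dN^2$ | $dN$ |
| Molecular graphs, best symmetry breaking | $dN^{3/2}$ | $dN$ |

*Table 1: Minimum number of inequalities per layer, up to factors polylogarithmic in $Nd$.*

**Paper structure:** Section 2 defines the model, proves the general lower bound, and constructs smaller formulations. Section 3 applies the bound to symmetry breaking in molecular design. Section 4 lists limitations and open questions. Appendix A contains the remaining proofs.

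## 2 Methodology

### 2.1 Definition of formulations for message passing

Let $N\ge2$, $d\ge 1$ and $[N]=\{0,\dots,N-1\}$. We write $\log$ for $\log_2$. Let $\mathcal G$ be a nonempty set of adjacency matrices of simple undirected graphs on $[N]$. In applications, $\mathcal G$ contains the matrices that survive the structural and symmetry-breaking constraints. The aggregation step of a layer is:

$$Y=AX,\qquad A\in\mathcal G,\quad X\in[0,1]^{N\times d}. \tag{AGG}$$

A *formulation for $\mathcal G$* is a finite system of linear equations and inequalities in $A,X,Y$ and auxiliary variables, some of which may be integer. For each $A\in\mathcal G$, its feasible pairs $(X,Y)$ must be exactly those in (AGG).

Its *size* is the number of inequalities, including bounds, that involve a variable other than the entries of $A$. Equations and constraints on $A$ alone are free. Its *relaxation* is the set of triples $(A,X,Y)$ with $A\in\operatorname{conv}\mathcal G$ that are feasible when integrality is dropped.

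The big-M formulation consists of $0\le X\le1$ and the McCormick inequalities [7]:

$$Y_{vc}=\sum_{u\ne v}z_{vuc},\qquad \max\{0,\,A_{vu}+X_{uc}-1\}\le z_{vuc}\le\min\{A_{vu},\,X_{uc}\}. \tag{big-M}$$

Its size is $4dN(N-1)+2dN$. A formulation is *$\varepsilon$-tight* if, for every $(A,X,Y)$ in its relaxation, the big-M relaxation contains some $(A,X,Y')$ with $|Y_{vc}-Y'_{vc}|\le\varepsilon$ for all $v,c$.

*Remark:* Suppose that channel $c$ has bounds $l_c<h_c$, such as $\pm M$ in [4]. The substitution
$$X_{uc}\mapsto\frac{X_{uc}-l_c}{h_c-l_c},\qquad z_{vuc}\mapsto\frac{z_{vuc}-l_cA_{vu}}{h_c-l_c}$$
gives the form above. Moreover, suppose that a layer has pre-activation $Y\Theta+X\Theta'+B$, where $\Theta$ has rank $d$. Given $X$, the pre-activation and $Y$ then determine each other affinely, so formulating either one takes the same size.

### 2.2 Theoretical guarantee

This section shows that an $\varepsilon$-tight formulation is large whenever a random feasible graph has many edges that are hard to predict. Fix an integer $\Delta\ge1$ and $0\le\varepsilon<1$, and set:

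$$\gamma=\frac{1-\varepsilon}{8},\qquad \eta=\frac{1-\varepsilon}{2(\Delta+1)}.$$

For every $U\in\{0,1\}^{N\times d}$ and all $v,c$, the relaxation of an $\varepsilon$-tight formulation satisfies:

$$Y_{vc}\le\varepsilon+\sum_u\big(U_{uc}A_{vu}+(1-U_{uc})X_{uc}\big). \tag{1}$$

We use no other consequence of tightness. In the rest of this section, $U,W,X$ denote binary $N\times d$ matrices, compared entrywise.

**Property 1.** *An $\varepsilon$-tight formulation of size $r$ yields finitely many nonnegative functions $f_i^{vc}$ and $g_i^A$ such that, for all $v,c$, all $A\in\mathcal G$ and all $X\le U$:*

$$\sum_i f_i^{vc}(U)\,g_i^A(X)=\varepsilon+\sum_uA_{vu}(U_{uc}-X_{uc}). \tag{2}$$

*Apart from at most $r$ indexes $i$, the value $g_i^A(X)$ depends only on $A$.*

We smooth these functions around an intermediate matrix $W$. Obtain $U\ge W$ by changing each zero of $W$ to one with probability $\eta$. Obtain $X\le W$ by changing each one of $W$ to zero with probability $\eta$. All changes are independent. For a function $f$ of $U$ and a function $g$ of $X$, let:

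$$\bar f(W)=\mathbb E f(U),\qquad \bar g(W)=\mathbb E g(X).$$

**Property 2.** *Let $A\in\mathcal G$, and let $v$ have degree $k$ in $A$. For all $c$ and $W$:*

$$\sum_i\bar f_i^{vc}(W)\,\bar g_i^A(W)=\varepsilon+\eta k. \tag{3}$$

*Suppose that $A_{vu}=1$ and $W_{uc}=0$, and let $W^+$ be $W$ with entry $(u,c)$ set to one. Then:*

$$\sum_i\bar f_i^{vc}(W^+)\,\bar g_i^A(W)=1+\varepsilon+\eta(k-1), \tag{4}$$

$$\bar f_i^{vc}(W)\ge\eta\,\bar f_i^{vc}(W^+),\qquad \bar g_i^A(W^+)\ge\eta\,\bar g_i^A(W). \tag{5}$$

Given $R\ge1$, call a nonnegative function $f$ *balanced at $W$* if $\bar f(W)>0$ and $f(U)\le R\bar f(W)$ for all $U\ge W$. A zero entry of $W$ is *pivotal* for $f$ if flipping it changes $\bar f$ by at least $\gamma\bar f(W)$. For a function $g$, define both notions in the same way, using $X\le W$ and the entries of $W$ equal to one.

**Lemma 1.** *A function that is balanced at $W$ has at most $L=\ln R/(2\gamma^2\eta^2)$ pivotal entries at $W$.*

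These facts give the main lower bound.

**Theorem 1.** *There is a constant $\kappa=\kappa(\Delta,\varepsilon)>0$ with the following property. Let $\mu$ be a probability distribution on members of $\mathcal G$ of maximum degree at most $\Delta$, and let $0<p\le1$. Call a pair $uv$ rare if $\Pr_\mu[A_{uv}=1]\le p$, and let $m$ be the expected number of rare edges. Then every $\varepsilon$-tight formulation for $\mathcal G$ has size at least:*

$$\kappa\cdot\frac{d\,m^2}{pN\log^2(Nd)}.$$

*Proof.* Assume that $m>0$. Let $r$ be the size, which is positive because $X$ is bounded. Take the functions from Property 1 and set:

$$F_i=\sum_{v,c}f_i^{vc},\qquad R=\frac{(\Delta+1)Nd\,r}{\gamma\eta},\qquad \theta=\frac{\gamma\eta\,m}{2L\Delta N},$$

where $L$ is given by Lemma 1.

A *task* is a tuple $(A,W,v,u,c)$ such that $\mu(A)>0$, $uv$ is a rare edge of $A$, and $W_{uc}=0$. Give it weight $\mu(A)2^{-Nd}$. Each edge has two orientations, and half of all $W$ have $W_{uc}=0$. The total weight of all tasks is therefore $md$.

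For a task and an index $i$, write:

$$a_0=\bar f_i^{vc}(W),\quad a_1=\bar f_i^{vc}(W^+),\quad b_0=\bar g_i^A(W),\quad b_1=\bar g_i^A(W^+).$$

Since $\varepsilon+\eta\Delta\le1$, equations (3) and (4) give:

$$\sum_ia_1b_0\le2,\qquad \sum_i(a_1b_0-a_0b_0-a_1b_1)\ge1-\varepsilon-\eta(\Delta+1)=4\gamma. \tag{6}$$

Call $i$ *active* for the task if:

$$a_0<(1-\gamma)a_1,\qquad b_1<(1-\gamma)b_0,\qquad a_1b_0\ge\gamma/r.$$

An index that fails one of the first two conditions contributes at most $\gamma a_1b_0$ to the second sum in (6). Such indexes contribute at most $2\gamma$ together. At most $r$ indexes satisfy the second condition, because it requires dependence on $X$. Those that fail only the third condition therefore contribute at most $\gamma$. Hence the values $a_1b_0$ of the active indexes sum to at least $\gamma$.

Let $T$ be the weighted sum of $a_1b_0$ over all tasks and their active indexes. We have shown:

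$$T\ge\gamma md. \tag{7}$$

Before bounding $T$ from above, we check that Lemma 1 applies to an active index $i$. Each term in (2) is at most $\Delta+1$. Averaging over $X\le W$ gives $f_i^{v'c'}(U)\,b_0\le\Delta+1$ for all $v',c'$ and all $U\ge W$. By (5), $a_0b_0\ge\gamma\eta/r$. Therefore:

$$f_i^{v'c'}(U)\le\frac{R\,a_0}{Nd}\qquad\text{for all }v',c'\text{ and }U\ge W.$$

Since $a_0\le\bar F_i(W)$, both $f_i^{vc}$ and $F_i$ are balanced at $W$. In the same way, $g_i^A(X)\,a_1\le\Delta+1$ for all $X\le W^+$, and $a_1b_1\ge\gamma\eta/r$. Thus $g_i^A$ is balanced at $W^+$.

Activity also gives $a_1\ge(1+\gamma)a_0$ and $b_0\ge(1+\gamma)b_1$. So $(u,c)$ is pivotal for $f_i^{vc}$ at $W$, and pivotal for $g_i^A$ at $W^+$. We split the terms of $T$ into two cases.

*Case 1:* $a_1<\theta\bar F_i(W^+)$.

By (5), such a term satisfies $a_1b_0\le(\theta/\eta)\,\bar F_i(W^+)\,\bar g_i^A(W^+)$. Fix $i$, $A$ and $W^+$. Lemma 1, applied to $g_i^A$, leaves at most $L$ choices of $(u,c)$. Each choice determines $W$ and leaves at most $\Delta$ choices of $v$. Summing (3) over $v,c$ gives:

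$$\sum_i\bar F_i(W^+)\,\bar g_i^A(W^+)\le Nd.$$

After averaging over $A$ and $W^+$, this case contributes at most $\theta L\Delta Nd/\eta=\gamma md/2$ to $T$.

*Case 2:* $a_1\ge\theta\bar F_i(W^+)$.

Fix $i$ and $W$. We count the triples $(v,u,c)$ that occur in this case for at least one $A$.

Suppose first that $(u,c)$ is pivotal for $F_i$ at $W$. There are at most $L$ such entries. Each determines $W^+$, and at most $1/\theta$ nodes $v$ then satisfy the inequality of Case 2. This gives at most $L/\theta$ triples.

Otherwise, $\bar F_i(W^+)\ge\bar F_i(W)/2$, and (5) gives:

$$\bar f_i^{vc}(W)\ge\eta a_1\ge\frac{\eta\theta}{2}\,\bar F_i(W).$$

At most $2/(\eta\theta)$ pairs $(v,c)$ satisfy this inequality. For each of them, Lemma 1 applied to $f_i^{vc}$ leaves at most $L$ choices of $u$.

In total there are at most $3L/(\eta\theta)$ triples. For each triple, the graphs containing $uv$ have probability at most $p$, and $a_1b_0\le2$. At most $r$ indexes are ever active. After averaging over $W$, this case contributes at most $6rLp/(\eta\theta)$ to $T$.

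Combining both cases with (7) gives $\gamma md/2\le6rLp/(\eta\theta)$, that is:

$$rL^2\ge\frac{\gamma^2\eta^2}{24\Delta}\cdot\frac{d\,m^2}{pN}. \tag{8}$$

If $r\le\Delta dN^2$, then $L=O_{\Delta,\varepsilon}(\log(Nd))$ and (8) proves the theorem. If $r>\Delta dN^2$, the theorem holds for any $\kappa\le1$, since $m\le\Delta N/2$ and $m\le pN^2/2$. ∎

For example, let $\mathcal G$ contain all graphs, and let $\mu$ be uniform on matchings with $\lfloor N/2\rfloor$ edges. Every pair is rare for $p=1/(N-1)$. Every $\varepsilon$-tight formulation therefore has size $\Omega(dN^2/\log^2(Nd))$.

### 2.3 Connection & Difference to the literature

The closest formulations are those of [3, 4, 6]. We know of no earlier lower bound for (AGG) beyond dimension counting. The slack matrix of (1) has rank $O(N^2+dN)$, so ordinary rank cannot give the product $dN^2$.

Property 1 is the factorization argument of Yannakakis [8], which Braun et al. [9] extended to approximations. The intermediate matrix $W$ and the comparison in (6) adapt ideas from lower bounds for set disjointness [10, 11, 12]. Lemma 1 is a form of Chang's inequality, with the entropy proof of Impagliazzo et al. [13]. The new step is the count in Cases 1 and 2, which ties each inequality to few triples of receiver, sender and channel.

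Recent work on symmetry breaking for graphs studies how many copies a constraint removes and how hard the constraint is to express [14, 15, 16]. Our model charges nothing for constraints on $A$. It measures the cost of computing on the graphs that remain.

### 2.4 Smaller formulations with weaker relaxations

Theorem 1 fails without the tightness assumption.

**Theorem 2.**

*(a) If all members of $\mathcal G$ have maximum degree at most $\Delta$, there is a formulation of size $O(\Delta(d+\Delta)N\log N)$.*

*(b) For each fixed $\delta>0$, every $\mathcal G$ and every $d\le N^{0.32}$, there is a formulation of size $O(N^{2+\delta})$.*

*(c) Every formulation has size at least $\max\{Nd,\ \log|\mathcal G|\}$.*

Part (a) routes messages through a switching network, in the spirit of Goemans' formulation of the permutahedron [17]. Part (b) uses fast matrix multiplication. Its contrast with Theorem 1 resembles the gap between general and monotone circuits for matrix products [18].

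## 3 Application to molecular design

### 3.1 Symmetry-breaking constraints

Let $\mathcal N(v)$ be the neighbor set of $v$. Zhang et al. [4] impose two conditions on the indexing of a connected graph:

- **(S1)** Each node $v\ge1$ has a neighbor with a smaller index.
- **(S3)** For $1\le v\le N-2$, the increasing list of $\mathcal N(v)\setminus\{v+1\}$ is lexicographically at most that of $\mathcal N(v+1)\setminus\{v\}$. Both lists are padded with the value $N$.

They prove that every connected graph has such an indexing. Their experiments also bound the number of rings, defined as the number of edges minus $N-1$, by $\lfloor N/2\rfloor$ or $\lfloor 2N/3\rfloor$.

Fix $\Delta\ge3$, where $\Delta=4$ corresponds to molecules. Call $\mathcal G$ *valid* if its members are connected with maximum degree at most $\Delta$, and it contains an indexing of every such graph with at most $N/2$ rings. The indexings may be chosen by any rule, and there may be just one per graph.

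### 3.2 Optimal formulation size under symmetry breaking

Every valid family has many rare edges. Under (S1) and (S3), these edges are rarer still.

**Lemma 2.** *There is a constant $C=C(\Delta)$ such that, for large $N$, every valid $\mathcal G$ carries a distribution with $m\ge N/\log N$ for $p=CN^{-1+2/\Delta}$. If all members of $\mathcal G$ satisfy (S1) and (S3), the same holds for $p=C/N$.*

**Theorem 3.** *Fix $\Delta\ge3$ and $0\le\varepsilon<1$, and let $N$ be large.*

*(a) For every valid $\mathcal G$, every $\varepsilon$-tight formulation has size $\Omega\big(dN^{2-2/\Delta}/\log^4(Nd)\big)$.*

*(b) If, in addition, all members of $\mathcal G$ satisfy (S1) and (S3), the size is $\Omega\big(dN^2/\log^4(Nd)\big)$.*

*(c) There is a valid $\mathcal G$ that contains an indexing of every connected graph of maximum degree at most $\Delta$ and has a $0$-tight formulation of size $O\big(dN^{2-2/\Delta}\log^{4/\Delta}N\big)$.*

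*Proof.* Parts (a) and (b) follow by substituting Lemma 2 into Theorem 1.

For (c), we use a theorem of Alon and Capalbo [19]. There is a graph $H$ with exactly $N$ nodes and $O_\Delta(N^{2-2/\Delta}\log^{4/\Delta}N)$ edges that contains a copy of every $N$-node graph of maximum degree at most $\Delta$.

Let $\mathcal G$ consist of the connected spanning subgraphs of $H$ with maximum degree at most $\Delta$. For $uv\notin E(H)$, we have $A_{vu}=0$ throughout $\operatorname{conv}\mathcal G$, so (big-M) forces $z_{vuc}=0$. Deleting these variables and their inequalities leaves the relaxation unchanged. The remaining size is $8d|E(H)|+2dN$. ∎

The symmetry-breaking constraints in (c) only fix entries of $A$ to zero. The formulation also serves every subfamily of $\mathcal G$, including one with exactly one indexing per graph. For molecules, two complete symmetry breaks can therefore differ in formulation size by a factor of $\sqrt N$, up to polylogarithmic factors.

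## 4 Discussion & Conclusion

For one aggregation layer over a box, an $\varepsilon$-tight formulation can save only polylogarithmic factors over big-M while (S1) and (S3) are kept. These constraints make a spanning tree cheap to describe, but leave the ring-closing edges spread over about $N^2$ positions. Indexing into a universal graph confines all edges of a molecule to about $N^{3/2}$ positions, and this exponent is optimal.

**Limitations.** The lower bounds concern linear formulations of one layer over the whole feature box. They do not cover nonlinear relaxations, or formulations that exploit dependencies between the features and the graph created by earlier layers. The results are asymptotic and say nothing about solution times for the small molecules in [4]. The formulations in Theorem 2 add binary variables, and we have not tested them computationally.

**Future work.** It remains open whether the exponent $3/2$ is attainable while keeping (S1) alone. Other questions are the exact logarithmic factors and the extension to semidefinite relaxations.

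## A Theoretical guarantee: supplementary

### A.1 Proofs of properties and lemmas

*Proof of Property 1.* Drop integrality, and add a linear description of $\operatorname{conv}\mathcal G$ and the inequality $1\ge0$. This defines a nonempty polyhedron on which (1) is valid. By Farkas' lemma, the slack of (1) on this polyhedron is a nonnegative combination of the slacks of the defining inequalities. Let $f_i^{vc}(U)$ be the coefficients.

For each $A\in\mathcal G$ and binary $X$, fix a feasible extension of $(A,X,AX)$, and let $g_i^A(X)$ be the slack of inequality $i$ there. Only the $r$ counted inequalities can give a dependence on $X$. If $X\le U$, then $(1-U_{uc})X_{uc}=0$ for all $u$, so the slack of (1) equals the right side of (2). ∎

*Proof of Property 2.* Take expectations in (2), with $U$ and $X$ independent. If both are drawn from $W$, every entry of $U-X$ has mean $\eta$, which gives (3). If $U$ is drawn from $W^+$ and $X$ from $W$, entry $(u,c)$ equals one and all others have mean $\eta$, which gives (4).

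For (5), condition on the event that entry $(u,c)$ is changed. This event has probability $\eta$, and the functions are nonnegative. ∎

*Proof of Lemma 1.* Let $P$ be the product distribution of the random changes, and let $Q$ have density $f/\bar f(W)$ with respect to $P$. Balance gives $\mathrm{KL}(Q\|P)\le\ln R$.

Under $Q$, a zero entry is changed with probability $\eta\bar f(W')/\bar f(W)$, where $W'$ is $W$ with that entry flipped. For a pivotal entry, this differs from $\eta$ by at least $\gamma\eta$. By Pinsker's inequality, the corresponding marginal has divergence at least $2\gamma^2\eta^2$. Since $P$ is a product distribution, the marginal divergences sum to at most $\mathrm{KL}(Q\|P)$. The proof for $g$ is identical. ∎

*Proof of Lemma 2.* We refine the counting argument used for universal graphs [20]. Implicit constants depend on $\Delta$ but not on $C$. Set:

$$n=\lfloor N/\Delta^2\rfloor,\qquad N'=(\Delta-1)n,\qquad q=\binom{\Delta-1}{2}n=\frac{(\Delta-2)N'}{2}\le\frac N2.$$

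Split $N'$ nodes into $\Delta-1$ groups of size $n$. A *core* is the union of a Hamiltonian path on these nodes and one perfect matching between each pair of groups. It has maximum degree at most $\Delta$.

There are $\frac12N'!\,(n!)^{\binom{\Delta-1}{2}}$ choices of path and matchings. A given graph arises from at most $2^{\Delta N'}$ choices, because a choice is determined by two subsets of its edges. An isomorphism class contains at most $N'!$ graphs. The number $K$ of isomorphism classes of cores therefore satisfies:

$$K\ge2^{-O(N)}N^q. \tag{9}$$

Take one core from each class and prolong its path by $N-N'$ new nodes. The result is connected, has maximum degree at most $\Delta$, and has at most $q$ rings. Choose an indexing $A\in\mathcal G$ of it. Let $\mu$ be the distribution of $A$ for a uniformly random class.

Take $N$ large enough that $p\le1$, and assume that $m<N/\log N$. By Markov's inequality, for at least $K/2$ classes the graph $A$ has at most $2N/\log N$ rare edges. There are at most $(N^2)^{2N/\log N}=2^{4N}$ edge sets of at most that size.

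The number $h$ of pairs that are not rare is at most $\Delta N/(2p)$. For an integer $k=\Theta(N)$, the number of ways to choose at most $k$ of them is at most:

$$\binom{h+k}{k}\le\big(e(1+h/k)\big)^k\le2^{O(N)}p^{-k}.$$

*Case 1:* $\mathcal G$ is any valid family, and $p=CN^{-1+2/\Delta}$.

The copy of the core in $A$ has at most $\Delta N'/2$ edges, and these edges determine the class. Hence:

$$K\le2^{O(N)}p^{-\Delta N'/2}=2^{O(N)}C^{-\Delta N'/2}N^q.$$

This contradicts (9) for a large constant $C$.

*Case 2:* All members of $\mathcal G$ satisfy (S1) and (S3), and $p=C/N$.

For $v\ge1$, let $\pi(v)=\min\mathcal N(v)$. By (S1), $\pi(v)<v$, so the edges $\{v,\pi(v)\}$ form a spanning tree. We claim that $\pi(v)\le\pi(v+1)$. This is clear if $\pi(v+1)=v$. Otherwise, $\pi(v)$ and $\pi(v+1)$ are the first entries of the two lists compared in (S3).

Thus $\pi$ is nondecreasing, and there are at most $4^N$ possible trees. The graph $A$ has at most $q$ further edges. Given $A$, the class is determined by the node set of the core, for which there are at most $2^N$ choices. Hence:

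$$K\le2^{O(N)}p^{-q}=2^{O(N)}C^{-q}N^q.$$

This again contradicts (9) for a large constant $C$. ∎

### A.2 Proof of Theorem 2

As in (big-M), four inequalities express the product of a binary variable and a bounded quantity exactly.

**(a)** Let $n$ be the power of two with $N\le n<2N$. A Beneš network [21] has $n$ inputs, $n$ outputs and $O(n\log n)$ switches. Each switch passes or exchanges two signals, and suitable settings realize every permutation.

Give node $u$ the tag $t_u=(u+1)/N$ and the signal:

$$\xi_u=(X_{u1},\dots,X_{ud},\ t_u,t_u^2,\dots,t_u^\Delta)\in[0,1]^{d+\Delta}.$$

Impose $0\le X\le1$. Feed the signals, padded with zero signals, into each of $\Delta$ copies of the network. A switch with binary setting $b$ maps $(\xi,\xi')$ to $(\xi+b\xi'-b\xi,\ \xi'+b\xi-b\xi')$.

For each $v\in[N]$, multiply output $v$ of each copy by its own binary variable, and add the $\Delta$ results. Require the sum to equal:

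$$\Big(Y_{v1},\dots,Y_{vd},\ \sum_uA_{vu}t_u,\ \dots,\ \sum_uA_{vu}t_u^\Delta\Big).$$

This system has size $O(\Delta(d+\Delta)N\log N)$.

In a feasible solution, each of the $\Delta$ summands is zero or some $\xi_u$. Give the zero signal the tag $0$. The tags of the summands then have the same first $\Delta$ power sums as the tags of $\mathcal N(v)$, padded with zeros to length $\Delta$. By Newton's identities, the two multisets coincide. So $v$ receives the signal of each neighbor exactly once, and $Y=AX$.

Conversely, Kőnig's edge-coloring theorem writes any $A\in\mathcal G$ as a sum of $\Delta$ partial permutation matrices. Extend each to a permutation of $n$ signals, route it through one copy, and multiply the unused outputs by zero. This gives a feasible solution for every $X$.

**(b)** By [22] and the symmetry of tensor rank, an $n\times n$ matrix and an $n\times\lceil n^{0.32}\rceil$ matrix can be multiplied by a bilinear algorithm over $\mathbb Q$ with $n^{2+o(1)}$ multiplications. Fix $n$ for which at most $n^{2+\delta/2}$ multiplications suffice. Scale the linear forms in the first matrix to have integer coefficients.

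Take the $\lceil\log_nN\rceil$-th tensor power and pad with zeros. Each entry of $AX$ is then a linear combination of the same $O(N^{2+\delta/2})$ products $\ell_j(A)\,\ell'_j(X)$, where $\ell_j$ and $\ell'_j$ are linear forms. For binary $A$, each $\ell_j(A)$ is an integer of absolute value $N^{O_\delta(1)}$.

After adding a constant, express $\ell_j(A)$ by $O_\delta(\log N)$ binary digits. Impose $0\le X\le1$, and linearize the product of each digit with the bounded quantity $\ell'_j(X)$. The resulting formulation has size $O(N^{2+\delta})$.

**(c)** Let the size be $r$, and fix $A\in\mathcal G$. Each assignment of the integer auxiliary variables leaves a polyhedron in the continuous variables. The projections of these countably many polyhedra cover $[0,1]^{N\times d}$. So one of them, $P_A$, has a full-dimensional projection to $X$.

Let $I_A$ be the set of counted inequalities that hold with equality throughout $P_A$. The direction space $D$ of the affine hull of $P_A$ is defined by the homogeneous parts of the equations and of the inequalities in $I_A$. It therefore depends only on $I_A$. Its projection to $(X,Y)$ is $\{(X,AX):X\in\mathbb R^{N\times d}\}$, which determines $A$. Hence $|\mathcal G|\le2^r$.

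Finally, consider the subspace of $D$ on which the homogeneous parts of all $r$ inequalities vanish. It has codimension at most $r$ in $D$, and $P_A$ contains a line in each of its directions. Since $X$ is bounded on $P_A$, this subspace projects to $X=0$. As $D$ projects onto $\mathbb R^{N\times d}$, we obtain $r\ge Nd$. ∎
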